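# Optimal *a priori* balance with optimal *post hoc* adjustment

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine the minimax error of a controlled experiment when covariates may be used both in the design and in the analysis. The treatment effect is constant, the errors are standard normal, and the conditional expectation function lies in an arbitrary bounded star-shaped class. Write the minimax mean-squared error as $4/(n-L)$, so that $L$ counts the subjects lost through not knowing that function. Under every design, $L$ is at least the minimax risk of estimating the function itself, in the seminorm given by the covariance of the assignments. Under every sufficiently random design an unbiased estimator attains this bound, up to a factor $1+\varepsilon$ and a polylogarithmic number of subjects. This holds whether or not the function can be estimated consistently. We then optimize over all designs and characterize the least loss, for the worst covariate values, up to logarithmic factors, and up to constants at polynomial rates. Balance alone is nearly optimal for every Banach space of type 2. With randomly sampled subjects, however, some design is first-order efficient only if complete randomization is. For certain classes, balance and adjustment together lose polynomially fewer subjects than either alone.

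## 1. Introduction

An experimenter can use baseline covariates twice: to balance the groups before treatment, and to adjust the estimate afterwards. Kallus (2018, 2021) gave a general theory of the first use. Nature picks a conditional expectation function from the unit ball of a normed space, the experimenter picks a design, and the effect is estimated by a difference in means. The design matters only through the covariance matrix $Q$ of the assignments. Kallus also argued that, in parametric models, optimal balance leaves nothing for adjustment to do.

That theory fixes the estimator. It therefore cannot say how precise an experiment can be, whether a good analysis could replace a good design, or how to design an experiment that will be analysed well. We study these questions for general structural classes, with no restriction on the estimator.

Answers are known in special cases. In linear models, imbalance is measured by the number of subjects on whom information is lost, and complete randomization loses about one subject per covariate (Atkinson, 2002). Kelley and Wager (2026) compare linear adjustments at this second order. For partially linear models over Sobolev balls, Golubev and Härdle (2000) found a second-order minimax term of Pinsker type; see also Dalalyan *et al.* (2006). These are the closest antecedents of our main theorem. Sample splitting and related devices give first-order efficiency when the regression function can be estimated consistently (Wager *et al.*, 2016; Su *et al.*, 2023). On the design side, Harshaw *et al.* (2024) and Cytrynbaum (2026) bound the excess variance of the unadjusted estimator. Sudijono *et al.* (2026) and Hull (2026) optimize design and estimator jointly for bounded outcomes without covariates.

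Our main result is that the minimax mean-squared error under a sufficiently random design is $4/(n-L)$ with

$$L\approx R(Q):=\inf_{\hat f}\sup_{f}\ \mathbb E\big[(\hat f-f)^{\mathsf T}Q(\hat f-f)\big].$$

Here $f$ is the vector of conditional expectations, and $\hat f$ is computed from a noisy copy of $f$ with no treatment applied. Estimating an effect is thus equivalent to denoising. The class need not be smooth, convex or low dimensional. The same formula gives the sharp second-order term when $\log^3n\ll R(Q)\ll n$, and the sharp leading constant when $R(Q)$ is a fixed fraction of $n$.

Section 2 states this equivalence. Section 3 uses it to optimize over all designs and to compare balance with adjustment. Section 4 gives the constructions, and the proofs are in Appendix A.

## 2. The loss of a design

There are $n$ subjects with fixed covariates $x=(x_1,\dots,x_n)$. A *design* is a distribution $\sigma$ for the assignment $u\in\{-1,1\}^n$ under which $u$ and $-u$ are equally likely. Let $Q=\mathbb E[uu^{\mathsf T}]$. We observe $u$ and

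$$Y=f+\tfrac12\tau u+Z,\qquad Z\sim\mathcal N(0,I),\quad \tau\in\mathbb R,\quad f\in\mathcal M, \tag{2.1}$$

where $Z$ is independent of $u$. The non-empty set $\mathcal M\subset\mathbb R^n$ expresses structure. A function class $\mathcal F$ gives the set $\mathcal M_x=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$. A set is *star shaped* if it contains $tf$ whenever it contains $f$ and $0\le t\le1$. Norm balls, their intersections with cones, sparse models and unions of these are all star shaped.

If $f$ were known, the minimax mean-squared error would be $4/n$.

*Definition 1.* The *loss* of an estimator $\hat\tau$ is the number $L$ for which

$$\sup_{f\in\mathcal M,\ \tau\in\mathbb R}\mathbb E(\hat\tau-\tau)^2=\frac4{n-L}.$$

The loss $L(\sigma)$ of a design is the infimum of this number over all estimators.

Write $|\cdot|$ for the Euclidean norm and $|v|_A^2=v^{\mathsf T}Av$ for positive semidefinite $A$.

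*Definition 2.* The *imbalance* and the *denoising risk* associated with $A$ are

$$D(A)=\sup_{f\in\mathcal M}|f|_A^2,\qquad R(A)=R(A;\mathcal M)=\inf_{\hat f}\sup_{f\in\mathcal M}\mathbb E|\hat f(f+Z)-f|_A^2 .$$

The unadjusted estimator $2u^{\mathsf T}Y/n$ has loss $nD(Q)/\{n+D(Q)\}$. The mixed strategy objective of Kallus (2018) is $4D(Q)/n^2$, and it corresponds to the denoiser $\hat f=0$.

We do not require equal group sizes. When they are equal, an unknown intercept is free: centre $Y$ and add independent normal noise in the direction of the constant vector. The boundedness assumption below then concerns only the centred $f$.

### 2.1. A bound for every design

*Theorem 1.* For every set $\mathcal M$ and every design, $L(\sigma)\ge R(Q)$.

This is a constructive form of the link between Fisher information and Bayes risk (Brown, 1971; Bickel and Collins, 1983). It applies also to any model that contains (2.1), such as one with heterogeneous effects or an unknown error distribution.

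### 2.2. The bound is attained

*Definition 3.* A design is $\kappa$-*sub-Gaussian* if $\mathbb E\exp(w^{\mathsf T}u)\le\exp(\kappa|w|^2/2)$ for all $w$. It is $\kappa$-*regular* if, in addition, $\operatorname{var}(u^{\mathsf T}Mu)\le\kappa^2\|M\|_{\mathrm F}^2$ for all matrices $M$.

Independent coin flips, complete randomization, matched pairs and randomized blocks of even sizes are 4-regular. Symmetric rerandomization with acceptance probability $p$ is $(4/p)$-regular. These facts are checked in Appendix A.1. The Gram–Schmidt walk with robustness parameter $\phi$ is $(1/\phi)$-sub-Gaussian (Harshaw *et al.*, 2024).

*Theorem 2.* For $0<\varepsilon<1$ and $B\ge1$ there are positive constants $c,C,n_0$ with the following property. Let $n\ge n_0$ and $1\le\kappa\le\log^2n$, and let $\mathcal M$ be star shaped with $|f|\le B\sqrt n$ for all $f\in\mathcal M$.

(a) If $\sigma$ is $\kappa$-regular, then
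$$R(Q)\le L(\sigma)\le(1+\varepsilon)R(Q)+C\kappa^5\log^3n .$$

(b) If $\sigma$ is $\kappa$-sub-Gaussian and $R(I)\le cn/(\kappa\log n)^3$, then
$$R(Q)\le L(\sigma)\le(1+\varepsilon)R(Q)+C\kappa\log n .$$

(c) If $\sigma$ is $\kappa$-sub-Gaussian, then $L(\sigma)\le C\kappa\log n\,\{R(Q)+\kappa\log n\}$.

The upper bounds are attained by an estimator that is exactly unbiased, even if $f\notin\mathcal M$ or the errors are not normal.

The function $R$ is convex (lemma 1 in Appendix A), and so is the set of $\kappa$-sub-Gaussian designs. In the setting of part (b), the best such design is therefore found, up to the stated error, by the convex problem of minimizing $R(Q)$. The 'no free lunch' theorem of Kallus (2018) also extends to all estimators.

*Corollary 1.* Fix $B$ and $\kappa$, and consider a sequence of sets $\mathcal M$ as in theorem 2.

(a) For $\kappa$-regular designs with $R(Q)/\log^3n\to\infty$, we have $L(\sigma)/R(Q)\to1$.

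(b) If $n$ is even and $\mathcal M$ is permutation invariant, complete randomization has loss at most $(1+\varepsilon)L(\sigma)+O(\log^3n)$, uniformly over designs $\sigma$ with equal group sizes.

#### 2.2.1. Example 1

Let $\beta_0\approx0.45$ be the minimax risk for a normal mean restricted to $[-1,1]$ (Casella and Strawderman, 1981). For $\mathcal M=[-1,1]^n$, a product prior gives $R(Q)\ge n\beta_0=R(I)$ for every design. The minimax error over all designs and estimators is thus asymptotic to $4/\{n(1-\beta_0)\}\approx7.3/n$. The unadjusted estimator cannot go below $8/n$.

Some randomness is necessary in theorem 2. For the single partition $u=\pm u_0$ and $\mathcal M=\{tu_0/\sqrt n:|t|\le1\}$, we have $R(Q)=n\beta_0$ but $L(\sigma)=n/2$.

## 3. Characterizations of optimal designs

We now allow all designs, regular or not. For a class $\mathcal F$ and a configuration $x$, let $L^*(x)=\inf_\sigma L(\sigma)$ in the model $\mathcal M_x$.

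### 3.1. The value of the game

For a configuration $x$ of $m$ subjects define

$$\Lambda(x)=\min\{R(\Pi;\mathcal M_x):\ \Pi\text{ is an orthogonal projection of rank at least }m/2\}.$$

This is the denoising risk that remains when half of the directions may be ignored. Let $L_p$ and $\Lambda_p$ be the suprema of $L^*(x)$ and $\Lambda(x)$ over configurations of at most $p$ subjects. Both are 0 for $p<1$.

*Theorem 3.* Let $\mathcal F$ be star shaped and uniformly bounded by $B\ge1$. For $n\ge2$,

$$c\,\Lambda_n\le L_n\le C(\Lambda_n+\log n)\log^3n,$$

where $c>0$ is absolute and $C$ depends only on $B$. If also $R(I;\mathcal M_x)=o(n/\log^6n)$ uniformly over configurations of size $n$, then

$$L_n\le5\sum_{j\ge0}\Lambda_{n/2^j}+O(\log^2n).$$

In that case $L_n\asymp\Lambda_n$ whenever $\Lambda_n\asymp n^\gamma$ for some $\gamma>0$.

In words, a design can remove a number of linear features proportional to the sample size, and the remainder has to be estimated.

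### 3.2. When balance is enough

A Banach space has *type 2* with constant $T_2$ if $\mathbb E\|\sum g_jf_j\|^2\le T_2^2\sum\|f_j\|^2$ for all finite families $(f_j)$ and independent standard normal $g_j$. Hilbert spaces and the $L^q$-Sobolev spaces with $2\le q<\infty$ have type 2. The condition is a strengthening of the $B$-convexity that Kallus (2018) used for consistency.

*Theorem 4.* Let $\mathcal F$ be the unit ball of a type 2 space of functions, uniformly bounded by $B$. Then, for an absolute constant $C$, every configuration of $n$ subjects has a design with

$$D(Q)\le C(T_2^2+B^2)\sum_{j\ge0}L_{n/2^j}+B^2 .$$

For such structures the unadjusted estimator, under the design that minimizes imbalance, has loss $O(1+L_n\log n)$. Its loss is $O(L_n)$ if $L_n\asymp n^\gamma$ with $\gamma>0$.

### 3.3. When randomization is enough

Suppose that the subjects form a uniformly random subset $S$ of size $n$ from a pool $x$ of size $2n$. Independent sampling from any population has this form, conditionally on a sample of twice the size.

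*Theorem 5.* Let $n\ge2$ be even and write $R=R(I;\mathcal M_x)$.

(a) There is an absolute constant $C$ such that, for every class $\mathcal F$ with $R\ge C\log n$,
$$\mathbb E\,L^*(x_S)\ge\tfrac14R\exp(-Cn/R).$$

(b) If $\mathcal F$ is star shaped and uniformly bounded by $B$, then for every $S$ complete randomization has loss at most $C_B\sqrt{n(R+1)}$.

Hence, along any sequence of pools and classes as in (b) with $B$ fixed, some design has expected loss $o(n)$ if and only if complete randomization does, and this happens if and only if $R=o(n)$.

Kallus (2018) derived heuristically that the optimal squared imbalance in $r$ features is about $2^{-2n/r}$. Part (a) gives a barrier of the same form for every class, covariate distribution, design and estimator, with $R$ in the role of $r$.

#### 3.3.1. Example 2

Let $\mathcal F$ consist of the 1-Lipschitz functions from $[0,1]^d$ to $[-1,1]$, with $d\ge3$. Projecting out the functions that are constant on each of about $m/2$ cells gives $\Lambda(x)=O(m^{1-2/d})$. On a regular grid, $\mathcal M_x$ contains a cube of side $h\asymp n^{-1/d}$, and a prior with independent signs gives $R(A)\ge ch^2\operatorname{tr}A$. Also $R(I)=O(n^{d/(d+2)})$ for all configurations, and this classical rate is sharp on the grid. Thus $L_n\asymp n^{1-2/d}$. This is the rate that Cytrynbaum (2026) found for the unadjusted estimator under random sampling. After complete randomization on the grid, every estimator loses at least the larger order $n^{d/(d+2)}$.

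#### 3.3.2. Example 3

Let $\mathcal F$ consist of the functions $x\mapsto\beta^{\mathsf T}x$ on $[-1,1]^n$ with $\|\beta\|_1\le1$, and let the covariates form a Hadamard matrix. Averaging over its columns gives $D(Q)\ge\operatorname{tr}Q=n$. Without adjustment, every design therefore loses at least half of the subjects. Constrained least squares gives $R(I)=O(\sqrt{n\log n})$, so complete randomization loses at most that order. No design loses less than $c\sqrt n$: put independent coefficients $\pm n^{-1/2}$ on the $\lfloor\sqrt n\rfloor$ columns of largest $Q$-seminorm and apply theorem 1.

#### 3.3.3. Example 4

Add a function from example 2, with $d=4$, to a function of separate covariates from example 3. For the worst configuration, balance alone loses order $n$ and adjustment alone loses at least order $n^{2/3}$. Projecting out the cells and then applying constrained least squares gives $\Lambda_n=O(\sqrt{n\log n})$. By theorem 3, the two together lose $n^{1/2}$ up to logarithmic factors.

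## 4. Algorithms for estimation and design

### 4.1. From a denoiser to an estimator

Put $e=u/\sqrt n$ and $\theta=\sqrt n\,\tau/2$, so that $Y=f+\theta e+Z$. A minimax denoiser may be discontinuous and may fail with constant probability. The first three steps below remove both defects at a small cost in risk.

*Algorithm 1.* The inputs are $0<\delta\le1/2$, a positive definite matrix $A$ and an integer $J$. We also need a denoiser $\hat f$ whose maximum $A$-risk at noise variance $1+2\delta^2$ is at most $(1+\delta)R(A)+1$. All of $Z',Z_0,Z_1,\dots$ are independent standard normal vectors.

*Step 1*: given $y\in\mathbb R^n$, form $y_1=y+\delta Z_0$, $y_2=y-Z_0/\delta$ and the candidates $F_j=\hat f(y_1+\delta Z_j)$ for $j=1,\dots,J$.

*Step 2*: take the candidate nearest to $y_2$ in $|\cdot|_A$. Project it, in the same norm, onto the Euclidean ball of radius $B\sqrt n$. Call the result $F(y)$.

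*Step 3*: with $s^2=1+\delta^2$, define $H(y)=s\,\mathbb E F(y/s)$ and $\tilde f(y)=\mathbb E H(y+\delta Z')$.

*Step 4*: let $V=Y-(e^{\mathsf T}Y)e$, $h(t)=e^{\mathsf T}\tilde f(V+te)$ and $a=h'(0)$. Return $\hat\tau=2\hat\theta/\sqrt n$, where

$$\hat\theta=e^{\mathsf T}Y-g,\qquad g=\begin{cases}h(0)/(1-a)&\text{if }a\le1-\delta/4,\\0&\text{otherwise.}\end{cases}$$

Step 1 combines Gaussian data splitting (Tian and Taylor, 2018) with the blowing-up idea of Ahlswede *et al.* (1976). The factor $1/(1-a)$ is the familiar leave-one-out correction, applied to a direction in place of a subject. It resembles the degrees-of-freedom correction for convex penalties of Bellec and Zhang (2023).

### 4.2. From subspaces to a design

The following design is a continuous version of the partial colouring walks of Bansal (2010) and Lovett and Meka (2015).

*Algorithm 2.* For each $S\subset\{1,\dots,m\}$, let $0\preceq A_S\preceq I$ vanish outside $S\times S$ and satisfy $\operatorname{tr}A_S\ge\gamma|S|$. Let $\mathsf W$ be a Brownian motion in $\mathbb R^m$. From $\xi_0=0$, run

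$$d\xi_t=A_{S_t}^{1/2}\,d\mathsf W_t,\qquad S_t=\{i:|\xi_{t,i}|<1\},$$

until time $t_0=\gamma^{-1}\log m$. Then draw signs $u_i$ independently with means $\xi_{t_0,i}$.

## 5. Concluding remarks

When the analysis may use the covariates, the appropriate measure of imbalance is $R(Q)$. A design should balance the part of the outcome function that cannot be estimated. For smooth structures this saves polynomially many subjects over any adjustment after complete randomization. For $\ell_1$-structures it may save almost nothing.

Our upper bounds assume a constant effect and normal errors of known variance. The sharp constant is proved for the designs in theorem 2, whereas theorem 3 concerns rates and the worst covariate values. Algorithm 1 establishes attainability, and we have not tried to make it fast or to make the constants small.

## Appendix A. Proofs

### A.1. Preliminaries

Randomized denoisers are allowed throughout. By Jensen's inequality they do not change $R$.

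*Lemma 1.*

(a) $R(A)\le\operatorname{tr}A$. The function $R$ is monotone, positively homogeneous and subadditive, and hence convex and continuous.

(b) If $A$ vanishes outside $S\times S$, then $R(A;\mathcal M_x)\le R(A_{SS};\mathcal M_{x_S})$.

(c) If $\mathcal M$ is star shaped and $s\ge1$, the minimax $A$-risk at noise variance $s^2$ is at most $s^2R(A)$.

*Proof.* For subadditivity, take denoisers $\hat f_1,\hat f_2$ and let $\hat f$ minimize $|v-\hat f_1|_{A_1}^2+|v-\hat f_2|_{A_2}^2$ over $v$. This is an orthogonal projection, so

$$|\hat f-f|_{A_1+A_2}^2\le|\hat f_1-f|_{A_1}^2+|\hat f_2-f|_{A_2}^2.$$

The rest of (a) is immediate. For (b), ignore the data outside $S$. For (c), use $s\hat f(y/s)$ and note that $f/s\in\mathcal M$. □

*Lemma 2.* Let $F$ be the point nearest to $f+\zeta$, in a norm $|\cdot|_A$, among $F_1,\dots,F_J$. If $t\ge0$ and $\zeta^{\mathsf T}A(F_j-F_k)\le t|F_j-F_k|_A$ for all $j,k$, then $|F-f|_A\le\min_j|F_j-f|_A+2t$.

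*Proof.* Put $\alpha=|F-f|_A$ and $\alpha_j=|F_j-f|_A$. Expanding the squares gives $\alpha^2-\alpha_j^2\le2\zeta^{\mathsf T}A(F-F_j)\le2t(\alpha+\alpha_j)$. □

*Regularity of the classical designs.* Independent coin flips are immediate. A design with even blocks is a mixture of paired designs, so it is 2-sub-Gaussian. Within a block of size $m$, products of two and four distinct signs have means $-1/(m-1)$ and $3/\{(m-1)(m-3)\}$. Different blocks are independent and symmetric. It follows that the covariance matrix of $(u_iu_j)_{i<j}$ has absolute row sums at most 5, and so $\operatorname{var}(u^{\mathsf T}Mu)\le10\|M\|_{\mathrm F}^2$. Conditioning on a symmetric event of probability $p$ multiplies variances, and $\mathbb E\cosh(w^{\mathsf T}u)-1$, by at most $1/p$. This gives the claim for rerandomization.

In what follows, $Y_0=f+Z$, $b=e^{\mathsf T}f$ and $z=e^{\mathsf T}Z$. An estimator of $\theta$ with maximum risk $v$ has loss $n(1-1/v)$.

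### A.2. Proof of theorem 1

Let $\hat\theta$ have maximum risk $v<\infty$. Given only $Y_0$, we can draw $u\sim\sigma$ and $\theta\sim\mathcal N(0,s^2)$, apply $\hat\theta$ to $(u,Y_0+\theta e)$, and record $\Delta=\hat\theta-\theta$. Then $\mathbb E\Delta^2\le v$.

Given $u$, the centred normal variable $z-\theta/s^2$ is uncorrelated with $Y_0+\theta e$, and hence independent of it. Therefore

$$\mathbb E[(z-\theta/s^2)\Delta]=-\mathbb E[(z-\theta/s^2)\theta]=1,$$

and so $\mathbb E[z\Delta]\ge1-\sqrt v/s$. The statistic $\hat b_u=e^{\mathsf T}Y_0-\Delta/v$ thus satisfies

$$\mathbb E(\hat b_u-b)^2=\mathbb E(z-\Delta/v)^2\le1-\frac1v+\frac2{s\sqrt v}.$$

Compute $\hat b_u$ for every $u$ in the support of $\sigma$, and let $\hat f$ minimize $\sum_u\sigma(u)(e^{\mathsf T}\hat f-\hat b_u)^2$. This projects $u\mapsto\hat b_u$ onto the linear functions in $L^2(\sigma)$, one of which is $u\mapsto e^{\mathsf T}f$. Hence

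$$|\hat f-f|_Q^2/n\le\sum_u\sigma(u)(\hat b_u-e^{\mathsf T}f)^2.$$

Taking expectations and letting $s\to\infty$ gives $R(Q)\le n(1-1/v)$. If no estimator has finite maximum risk, then $L(\sigma)=n\ge R(Q)$. □

### A.3. Proof of theorem 2

Choose $\delta\le1/2$ with $(1+\delta)^6/(1-\delta)\le1+\varepsilon$. Constants $C$ depend only on $\delta$ and $B$, and $n$ is large. Write $\|\cdot\|_2$ for the $L^2$-norm of a random variable. Put

$$\ell=\kappa\log n\le\log^3n,\qquad \eta=\delta\,\frac{R(Q)+\ell}{R(I)+\ell},\qquad A=Q+\eta I .$$

Sub-Gaussianity implies $Q\preceq\kappa I$. By lemma 1,

$$\delta/(2n)\le\eta\le\kappa,\qquad A\preceq2\kappa I,\qquad R(A)\le(1+\delta)R(Q)+\ell .$$

We run algorithm 1 with this $A$. The required $\hat f$ exists by lemma 1(c). Fix $f\in\mathcal M$; all bounds are uniform in $f$.

**Step 1: the denoising error is almost never much above the minimax risk.** We claim that, for a suitable $J\le n^C$ and a number $r\ge1/n$ of the form

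$$nr=(1+\delta)^5R(Q)+C\ell, \tag{A.1}$$

the variable $G=\mathbb E\big[|H(Y_0+\delta Z')-f|_A^2\mid Z\big]$ satisfies

$$\mathbb E(G-nr)_+\le n^{-20}. \tag{A.2}$$

Apply the first two steps of the algorithm to $y=f+Z$. Then $y_1$ and $y_2$ are independent normal vectors with mean $f$ and variances $1+\delta^2$ and $1+\delta^{-2}$. Call a point $w$ *good* if

$$|\hat f(w)-f|_A^2\le(1+\delta)\{(1+\delta)R(A)+1\}.$$

Let $p(w)$ be the probability that $w+\delta Z'$ is good. Markov's inequality gives $\mathbb E\,p(y_1)\ge\delta/2$, so $y_1$ lies in $\{p\ge\delta/4\}$ with probability at least $\delta/4$. By Gaussian concentration, $y_1$ is within distance $C\sqrt{\log n}$ of that set, except with probability $n^{-23}$.

A change of measure and the Cauchy–Schwarz inequality give

$$p(w')^2\le p(w)\exp(|w-w'|^2/\delta^2).$$

Thus $p(y_1)\ge n^{-C}$ outside the exceptional event. If $J$ is a sufficiently large power of $n$, some $y_1+\delta Z_j$ is good, except with probability $2n^{-23}$.

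The noise $\zeta=y_2-f$ is independent of the candidates. By a union bound and $A\preceq2\kappa I$, lemma 2 applies with $t=C\sqrt\ell$, except with probability $n^{-23}$. Projecting onto a convex set that contains $f$ cannot increase the error. Hence

$$|F(f+Z)-f|_A^2\le(1+\delta)^4R(Q)+C\ell$$

with probability at least $1-n^{-22}$.

Now apply this bound to $f/s\in\mathcal M$, noting that $(Y_0+\delta Z')/s\sim\mathcal N(f/s,I)$. The error $|sF-f|_A^2$ is always at most $n^2$, and $s^2\le1+\delta$. Jensen's inequality then gives (A.2).

**Step 2: the denoiser is almost linear along the assignment.** The vector $V=Y_0-(b+z)e$ does not depend on $\theta$. The variable $z$ is standard normal and independent of $(e,V)$. As $\tilde f$ is a Gaussian convolution of a bounded function, there is an everywhere convergent expansion

$$h(b+z+t)-b=e^{\mathsf T}\{\tilde f(Y_0+te)-f\}=\sum_{k\ge0}c_kt^k .$$

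For bounded $\psi$ and $\psi_\delta(w)=\mathbb E\psi(w+\delta Z')$, Parseval's identity for Hermite polynomials reads

$$\sum_{k\ge0}\frac{\delta^{2k}}{k!}\|\nabla^k\psi_\delta(w)\|_{\mathrm F}^2=\mathbb E\,\psi(w+\delta Z')^2. \tag{A.3}$$

Let $\Theta_k$ be the $k$th derivative of $A^{1/2}(\tilde f-f)$ at $Y_0$. By (A.3), $\|\Theta_k\|_{\mathrm F}^2\le k!\,\delta^{-2k}G$. Also,

$$c_k=\langle\Theta_k,\ A^{-1/2}e\otimes e^{\otimes k}\rangle/k!\,.$$

Since $e$ is independent of $Z$,

$$\mathbb E[c_k^2\mid Z]\le\mu_k\,\delta^{-2k}G/k!, \tag{A.4}$$

where $\mu_k$ is the largest eigenvalue of the second-moment matrix of $A^{-1/2}e\otimes e^{\otimes k}$. In particular $\mu_0\le1/n$, so

$$\mathbb E[c_0^2\mid Z]\le G/n,\qquad \mathbb Ec_0^2\le2r. \tag{A.5}$$

For $k\ge1$ we bound the eigenvalue by the Frobenius norm. With $e'$ an independent copy of $e$,

$$\mu_k^2\le\mathbb E\big[(e^{\mathsf T}A^{-1}e')^2(e^{\mathsf T}e')^{2k}\big].$$

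Here $\mathbb E(e^{\mathsf T}A^{-1}e')^2=n^{-2}\|A^{-1/2}QA^{-1/2}\|_{\mathrm F}^2\le1/n$. The integrand is always at most $\eta^{-2}\le Cn^2$. Sub-Gaussianity gives $\mathbb P\{(e^{\mathsf T}e')^2>8k\ell/n\}\le2n^{-4k}$. Splitting on this event yields

$$\mu_k^2\le Cn^{-1}(8k\ell/n)^k. \tag{A.6}$$

Put $T=C\sqrt\ell\ge1$ and $\nu=C\sqrt{\ell\{R(I)+\ell\}/n}$, and let $\Omega$ be the event

$$|b|+|z|\le T,\qquad|c_0|\le\nu .$$

By (A.2), $G\le2nr$ except with probability $n^{-20}$, and then $|\tilde f(Y_0)-f|^2\le2nr/\eta\le C\{R(I)+\ell\}$. Sub-Gaussianity therefore gives $\mathbb P(\Omega^c)\le Cn^{-20}$ when the constants in $T$ and $\nu$ are large. Every integrand that we restrict to $\Omega$ is at most $Cn^2(1+z^2)$, because $\tilde f$ and its derivatives in unit directions have norm at most $C\sqrt n$. Hence $\Omega^c$ contributes at most $Cn^{-8}$ to each such expectation. We also record that $\sqrt r\le C\nu$ and $\nu\le C\sqrt\ell$.

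Define

$$\varphi=h(0)-(1-a)b,\qquad U=\varphi+az,\qquad \Gamma=\sum_{k\ge2}k|c_k|T^k .$$

Evaluating the expansion and its derivative at $t=-(b+z)$ gives

$$U-c_0=\sum_{k\ge2}(1-k)c_kt^k,\qquad a-c_1=\sum_{k\ge2}kc_kt^{k-1}.$$

On $\Omega$, both are at most $\Gamma$ in absolute value. Let $q=T\delta^{-1}(8\ell/n)^{1/4}$, which tends to 0. By (A.4), (A.6) and $k!\ge k^{k/2}$,

$$\|\Gamma\|_2\le Cn^{1/4}\sqrt r\sum_{k\ge2}kq^k\le C\ell^{3/2}n^{-1/4}\sqrt r .$$

For large $n$, therefore,

$$\|U-c_0\|_2+\|a-c_1\|_2\le n^{-1/5}\sqrt r. \tag{A.7}$$

Both $\varphi$ and $a$ are functions of $(e,V)$, so they are independent of $z$. With (A.5) this gives

$$\mathbb E\varphi^2+\mathbb Ea^2=\mathbb EU^2\le4r,\qquad\mathbb E|U^2-c_0^2|\le4n^{-1/5}r. \tag{A.8}$$

**Step 3: the risk.** We have $\hat\theta-\theta=z+b-g$. For any fixed $Y_0$, replacing $u$ by $-u$ preserves $V$ and $a$ and changes the signs of $b+z$ and $g$. This proves unbiasedness.

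By independence, $\mathbb E(\hat\theta-\theta)^2=1+\rho$, where, with $a_1=1-\delta/4$,

$$\rho=\mathbb E(g-b)^2\le\mathbb E\Big[\frac{\varphi^2}{(1-a)^2};\,a\le a_1\Big]+T^2\,\mathbb P(a>a_1)+Cn^{-8}. \tag{A.9}$$

The loss is the supremum over $f$ of $n\rho/(1+\rho)$. By (A.8) and Chebyshev's inequality, $\rho\le C\ell r$. This proves part (c).

If $r>1-\delta$, parts (a) and (b) follow from $L(\sigma)\le n\le nr/(1-\delta)$. So assume $r\le1-\delta$.

Let $\bar a$ be a function of $Z$ alone with $|\bar a|\le C\sqrt n$, and set

$$\mathcal E=\nu\sqrt r\,\|a-\bar a\|_2+n^{-1/5}r .$$

Let $w:\mathbb R\to[0,C]$ be $C$-Lipschitz. Using in turn the independence of $z$, (A.8), the bound $|c_0|\le\nu$ on $\Omega$, (A.5) and (A.2), we obtain

$$\begin{aligned}\mathbb E[w(a)(\varphi^2+a^2)]=\mathbb E[w(a)U^2]&\le\mathbb E[w(\bar a)c_0^2]+C\mathcal E\\&\le r\,\mathbb Ew(\bar a)+C\mathcal E\le r\,\mathbb Ew(a)+C\mathcal E .\end{aligned} \tag{A.10}$$

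We apply (A.10) twice. First let $w$ rise linearly from 0 at $1-\delta/2$ to 1 at $a_1$, and be constant on either side. Then $a^2\ge r$ wherever $w(a)>0$, and $a^2-r\ge\delta/2$ for $a>a_1$. Thus $\mathbb P(a>a_1)\le C\mathcal E$.

Next let $w(a)=\{1-\min(a,a_1)\}^{-2}$. The identity

$$r(1-a)^2-(1-r)(r-a^2)=(a-r)^2$$

shows that $w(a)(r-a^2)\le r/(1-r)$ for $a\le a_1$. For $a>a_1$ the product $w(a)(r-a^2)$ is negative. Hence $\mathbb E[w(a)\varphi^2]\le r/(1-r)+C\mathcal E$.

Substituting into (A.9) gives $\rho\le r/(1-r)+C\ell\mathcal E$. The map $\rho\mapsto\rho/(1+\rho)$ is increasing and 1-Lipschitz, so

$$\rho/(1+\rho)\le r+C\ell\mathcal E. \tag{A.11}$$

For part (a), take $\bar a=\mathbb E[c_1\mid Z]$. We have $c_1=u^{\mathsf T}\nabla\tilde f(Y_0)u/n$, and (A.3) gives $\|\nabla\tilde f\|_{\mathrm F}^2\le Cn$. Regularity and (A.7) yield $\|a-\bar a\|_2\le C\kappa n^{-1/2}+n^{-1/5}\sqrt r$. The last term of (A.11) is then at most

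$$C\kappa\ell^{3/2}\sqrt{r/n}+C\ell^{3/2}n^{-1/5}r\le\delta r+C\kappa^2\ell^3/n .$$

For part (b), take $\bar a=0$. By (A.8), the last term of (A.11) is at most $C\ell(\nu+n^{-1/5})r$. This is at most $\delta r$ when $R(I)\le cn/\ell^3$ with $c$ small.

In both cases (A.1) completes the proof. □

*Proof of corollary 1.* Part (a) is immediate. For part (b), averaging the covariance matrix of an even-split design over permutations gives that of complete randomization. By convexity and invariance, this does not increase $R$. Now apply theorems 1 and 2(a). □

### A.4. Two lemmas on designs

The first lemma says that designs on a random subset cannot suppress many directions at once. It is an entropy version of the binary rounding argument of Lovász *et al.* (1986).

*Lemma 3.* Let $S$ be uniform on a family $\mathcal S$ of subsets of $\{1,\dots,N\}$. Given $S$, draw $u$ from any design on $S$ and extend it by zeros. Then $\bar Q=\mathbb E[uu^{\mathsf T}]$ satisfies, for every integer $k\ge1$,

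$$\det(\bar Q+4^{-k}I)^{1/N}\ge\frac3{2\pi\mathrm e}\Big(\frac{|\mathcal S|}{2^N}\Big)^{2k/N}.$$

*Proof.* Take independent copies $(S_j,u^{(j)})$ for $0\le j<k$, and put $w=\sum_j2^ju^{(j)}$. Generate each copy by first drawing a table with one assignment for every member of $\mathcal S$, and then drawing $S_j$.

Given the tables, $w$ determines all the $S_j$. Indeed, its odd coordinates are $S_0$, the odd coordinates of $(w-u^{(0)})/2$ are $S_1$, and so on. So $w$ has entropy at least $k\log|\mathcal S|$.

Add to $w$ an independent uniform vector on the centred unit cube. The result has differential entropy equal to the entropy of $w$. Its covariance is

$$\frac{4^k-1}3\bar Q+\frac I{12}\preceq\frac{4^k}3(\bar Q+4^{-k}I).$$

The normal distribution maximizes entropy for a given covariance, which gives the claim. □

By lemma 1 and theorem 1, the matrix $\bar Q$ built from designs $\sigma_S$ on subsets of a configuration $x$ satisfies

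$$R(\bar Q;\mathcal M_x)\le\mathbb E\,L(\sigma_S), \tag{A.12}$$

where $L(\sigma_S)$ is the loss in the model $\mathcal M_{x_S}$. We shall also use an elementary fact. If $\lambda$ is the $j$th smallest eigenvalue of a positive semidefinite matrix $M$, then

$$\det M\le\lambda^j\exp(\operatorname{tr}M). \tag{A.13}$$

*Lemma 4.* Algorithm 2 gives a $(1+t_0)$-sub-Gaussian design with $Q=\sum_{S\ne\emptyset}t_SA_S+Q_0$. Here $Q_0\succeq0$ is diagonal, $\operatorname{tr}Q_0\le1$, $t_S\ge0$, and $\sum_{p/2<|S|\le p}t_S\le2/\gamma$ for every $p>0$.

*Proof.* The set $S_t$ can only shrink, so the process consists of finitely many Brownian pieces. Its law is symmetric. The martingale $w^{\mathsf T}\xi_t$ has quadratic variation at most $t_0|w|^2$. Together with Hoeffding's lemma for the final rounding, this gives sub-Gaussianity.

Let $t_S$ be the expected time before $t_0$ during which $S_t=S$. The formula for $Q$ holds with $Q_0=\mathbb E\operatorname{diag}(1-\xi_{t_0,i}^2)$.

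Put $\Psi_t=m-|\xi_t|^2$, so that $0\le\Psi_t\le|S_t|$. The process $\Psi_t+\int_0^t\operatorname{tr}A_{S_s}\,ds$ is a martingale, and $\operatorname{tr}A_{S_t}\ge\gamma\Psi_t$. Hence $\operatorname{tr}Q_0=\mathbb E\Psi_{t_0}\le m\exp(-\gamma t_0)=1$. Optional stopping from the first time that $|S_t|\le p$ gives $\sum_{|S|\le p}t_S\gamma|S|\le p$, which implies the last claim. □

### A.5. Proof of theorem 3

Fix a configuration $x$ of size $m\le n$.

For the lower bound, choose any designs $\sigma_S$ on its subsets. Apply lemma 3 to the family of all subsets and let $k\to\infty$. This gives $(\det\bar Q)^{1/m}\ge3/(2\pi\mathrm e)$, while $\operatorname{tr}\bar Q=m/2$. By (A.13) with $j=\lfloor m/2\rfloor+1$, the largest $\lceil m/2\rceil$ eigenvalues of $\bar Q$ exceed an absolute constant $c>0$. So $\bar Q\succeq c\Pi$ for a projection $\Pi$ of rank at least $m/2$. By (A.12), $c\Lambda(x)\le\mathbb EL(\sigma_S)$. Optimizing the designs gives $c\Lambda(x)\le L_n$.

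For the upper bounds, run algorithm 2 with $\gamma=1/2$ and with $A_S$ a projection that attains $\Lambda(x_S)$. By lemmas 1 and 4,

$$R(Q)\le1+4\sum_{j\ge0}\Lambda_{n/2^j},\qquad\kappa=1+2\log m .$$

The sum is at most $(1+\log_2n)\Lambda_n$. For large $m$, theorem 2(c) gives the first bound, and theorem 2(b) with $\varepsilon=1/4$ gives the second. For bounded $m$, use $L^*(x)\le m$. □

### A.6. Proof of theorem 4

For a configuration $x$ of size $m$, let $\omega$ be the minimum of $D(A)$ over $0\preceq A\preceq I$ with $\operatorname{tr}A\ge m/4$. We claim that

$$\omega\le C(T_2^2+B^2)\Lambda(x). \tag{A.14}$$

Suppose $\omega>0$. By the minimax theorem there is a convex combination $\Sigma=\sum_jp_jf_jf_j^{\mathsf T}$, with $f_j\in\mathcal M_x$, such that $\operatorname{tr}(A\Sigma)\ge\omega/2$ for every such $A$. So fewer than $m/4$ eigenvalues of $\Sigma$ are below $\lambda=2\omega/m$. Hence $\Sigma\succeq\lambda P$ for a projection $P$ of rank at least $3m/4$.

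Let $\|\cdot\|_x$ be the gauge of the convex set $\mathcal M_x$. By type 2, a $\mathcal N(0,\Sigma)$ vector has expected squared gauge at most $T_2^2$. Take $v=\min\{1,\lambda/(24T_2^2)\}$ and draw $f\sim\mathcal N(0,vP)$. Jensen's inequality gives $\mathbb E\|f\|_x^2\le vT_2^2/\lambda\le1/24$, so $\mathbb P(f\notin\mathcal M_x)\le1/24$.

Let $\Pi$ be a projection of rank at least $m/2$, and let $\hat f$ be any denoiser. Given $f+Z$, the vector $\Pi(\hat f-f)$ is normal, with expected squared length at least

$$\frac v{1+v}\operatorname{tr}(\Pi P)\ge\frac{vm}8 .$$

Every normal vector $\zeta$ satisfies $\mathbb E|\zeta|^4\le3(\mathbb E|\zeta|^2)^2$. By the Paley–Zygmund inequality, $|\hat f-f|_\Pi^2\ge vm/16$ with probability at least $1/12$. With probability at least $1/24$, this holds together with $f\in\mathcal M_x$. Hence $\Lambda(x)\ge vm/384$. Since also $\omega\le B^2m$, (A.14) follows.

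Now run algorithm 2 with $\gamma=1/4$ and with $A_S$ the minimizer for $x_S$. The function $D$ is subadditive and $D(Q_0)\le B^2$. Lemma 4, (A.14) and the lower bound $c\Lambda_p\le L_p$ proved in Appendix A.5 give the result. □

### A.7. Proof of theorem 5

(a) Choose any designs $\sigma_S$. Apply lemma 3 with $N=2n$, the family of subsets of size $n$, and $k=\lfloor n/\log(N+1)\rfloor\ge1$. Since $|\mathcal S|\ge2^N/(N+1)$, the matrix $M=\bar Q+4^{-k}I$ has $(\det M)^{1/N}\ge3/(2\pi\mathrm e^2)$. Also $\operatorname{tr}M\le N$.

By (A.13) with $j=\lfloor R/2\rfloor+1$, all but $\lfloor R/2\rfloor$ eigenvalues of $M$ are at least $\lambda=\exp(-C_1n/R)$, for an absolute constant $C_1$. If $R\ge C\log n$ with $C\ge C_1$ large enough, then $4^{-k}\le\lambda/2$. Thus $\bar Q\succeq(\lambda/2)\Pi$ for a projection with $\operatorname{tr}(I-\Pi)\le R/2$.

Lemma 1 gives $R(\Pi)\ge R-R(I-\Pi)\ge R/2$. By (A.12), $\mathbb EL(\sigma_S)\ge\lambda R/4$. Optimizing the designs proves part (a).

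(b) Put $s^4=3n/(R+1)\ge1$. Let $\mathcal P$ be a maximal subset of $\mathcal M_x$ whose points are more than $4s\sqrt{R+1}$ apart. By lemma 1(c) and Markov's inequality, a uniformly chosen point of $\mathcal P$ can be identified at noise variance $s^2$ with error probability at most $1/4$. The mutual information is at most $B^2n/s^2$. Fano's inequality therefore gives

$$\tfrac34\log|\mathcal P|\le\log2+B^2n/s^2 .$$

The restriction of $\mathcal P$ to $S$ is a $4s\sqrt{R+1}$-net of $\mathcal M_{x_S}$. By lemma 2 and the Gaussian maximal inequality, least squares over this net gives

$$R(I;\mathcal M_{x_S})\le C\{s^2(R+1)+\log|\mathcal P|+1\}\le C_B\sqrt{n(R+1)} .$$

Complete randomization is 4-regular and has $Q\preceq2I$. Theorem 2(a) gives part (b) for large $n$, and the bound $L\le n$ covers the remaining $n$.

Finally, $\mathbb EL^*(x_S)=o(n)$ forces $R=o(n)$ by part (a). By part (b), complete randomization then has loss $o(n)$, which in turn implies $\mathbb EL^*(x_S)=o(n)$. □
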